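# Sharp Experimental Budgets for Categorical–Continuous Bayesian Optimization with Many Levels per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

How many experiments are needed to find the best recipe when every ingredient is chosen from a long list? We answer this question for objectives drawn from the Gaussian process prior of CatBOX, which combines an exponentiated Hamming kernel with a spectral mixture kernel. The hyperparameters are known, computation is free, and the number $m$ of levels per categorical variable tends to infinity.

For every fixed number $U$ of categorical variables, we find an explicit exponent $\tau^*$. With $m^\tau$ noisy experiments and $\tau>\tau^*$, an elimination design has vanishing simple regret. For $\tau<\tau^*$, every adaptive algorithm misses the optimum by a constant fraction, even without noise.

We also determine, within a factor $1\pm\varepsilon$, the best value attainable at each fixed $\tau\ge1$, provided that $U$ is large and the relevance weights are bounded above and below. This value is attained by a *list schedule*, which screens the levels of one block of variables at a time and then searches the resulting short lists jointly. The converse rests on a structure theorem for adaptive search for dense weighted patterns of bounded order in random hypergraphs.

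## 1 Introduction

A catalytic recipe is specified by several categorical choices, such as three metals and a support, together with continuous operating conditions. Each choice may have many candidates, and the number of recipes is the product of these counts. A basic question for experimental planning is how much of this product has to be paid for.

Bayesian optimization (BO) approaches the question through a Gaussian process (GP) model. CatBOX [1] uses a Gaussian–Cauchy spectral mixture kernel for the conditions and the exponentiated Hamming kernel [2] for the categories, combined as in [3]. The categorical part is the heat kernel that underlies several standard methods [4]. The benchmarks in [1] report an acceleration factor and an enhancement factor, which measure the experiments saved and the value gained. The best possible values of these quantities were not known.

Regret bounds based on information gain [1,2,5] do not determine them. The Hamming kernel has a component that is independent across recipes, so the information gain grows linearly until the budget reaches the number of recipes. Two other lines of research come closer:

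- **Mean-field spin glasses.** With many levels, the Hamming process is a nonhierarchical generalized random energy model, whose leading-order maximum was found by Bolthausen and Kistler [6]. Algorithmic thresholds are known for tree-indexed models [7] and for Lipschitz algorithms on binary or spherical spins [8]. They do not give the experimental cost in the present model.
- **The subgraph query problem** [9,10]. Here an algorithm probes the edges of a random graph in search of a given pattern. Feige et al. [10] found large cliques by greedy screening followed by exhaustive search, and asked whether this is optimal. After partial results [11,12], it was recently shown to be optimal [13]. These results concern pairwise constraints of equal weight, whereas the Hamming kernel has interactions of every order with unequal weights.

In this work, we determine the exact exponent of the budget needed to find the optimal recipe, for any fixed number of variables (Theorem 1). We then determine the whole trade-off between budget exponent and value when the number of variables is large (Theorem 2). The main step is Theorem 3. It says that any dense pattern of bounded order that an adaptive algorithm can find is, apart from a small part of its weight, within reach of a list schedule. All lower bounds apply to arbitrary adaptive algorithms with unlimited computation.

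## 2 Results

### 2.1 Overview of the model

A *recipe* $x$ assigns a level to each variable $v\in[U]=\{1,\dots,U\}$. Variable $v$ has $\lfloor m^{b_v}\rfloor$ levels, where $b_v>0$. The conditions $z$ range over a fixed box in $\mathbb R^d$. The objective $f(x,z)$ is a centered GP with the CatBOX kernel

$$
k=\lambda k_{gc}k_u+(1-\lambda)(k_{gc}+k_u),\qquad 
k_u(x,x')=\exp\Big(\frac1U\sum_v\ell_v\,\mathbf 1\{x_v=x'_v\}\Big).
$$

Here $\lambda\in[0,1]$, $\ell_v>0$, and $k_{gc}$ is a Gaussian–Cauchy spectral mixture. We use only that $k_{gc}$ is stationary, Lipschitz and nonzero.

An experiment returns $f(x,z)$ plus independent Gaussian noise of fixed variance, possibly zero. An algorithm chooses experiments adaptively and then outputs a point $(X,Z)$, which it need not have tried. Unless stated otherwise, all parameters are fixed as $m\to\infty$. We write "whp" for "with probability tending to one".

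Call a nonempty set $S\subseteq[U]$ a *term*. An *entry* is a pair $e=(S,y)$, where $y$ assigns levels to the variables of $S$. Since $k_u=\prod_v\big(1+(e^{\ell_v/U}-1)\mathbf 1\{x_v=x_v'\}\big)$, after rescaling $f$ by a constant we have

$$
f(x,z)=g_\emptyset(z)+\sum_{S}\sigma_S\,g_{S,x_S}(z),\qquad \sigma_S^2=\prod_{v\in S}\big(e^{\ell_v/U}-1\big). \tag{1}
$$

The processes $g_e$ are independent, identically distributed and of unit variance. The process $g_\emptyset$ is independent of them.

A *pattern* is a nonnegative vector $a=(a_S)$, and $a_S$ is the *weight* of $S$. It describes a recipe whose $S$-entry is among the best fraction $m^{-a_S}$ of all $S$-entries. The value of such a recipe is about $\mathsf V(a)\sqrt{2\ln m}$, where

$$
\mathsf V(a)=\sum_S\sigma_S\sqrt{a_S}.
$$

We write $b(B)=\sum_{v\in B}b_v$ for a set of variables, $a(\mathcal T)=\sum_{S\in\mathcal T}a_S$ for a family of terms, and similarly for other vectors. The patterns that occur form the polytope

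$$
\Pi=\Big\{a\ge0:\ \sum_{S\subseteq B}a_S\le b(B)\ \text{ for all }B\subseteq[U]\Big\}.
$$

The strictly concave function $\mathsf V$ has a unique maximizer $a^*$ on $\Pi$. With $\mathsf{OPT}=\mathsf V(a^*)$, the maximum of $f$ is $(\mathsf{OPT}+o(1))\sqrt{2\ln m}$ whp (see [6] and Lemma 2).

### 2.2 The budget for the optimal recipe

Call a family $\mathcal D$ of terms *incomplete* if it is closed under taking nonempty subsets and does not contain $[U]$. The empty family is allowed. Define

$$
\Delta_{\mathcal D}(B)=b(B)-\sum_{S\in\mathcal D,\ S\subseteq B}a^*_S,\qquad
\tau^*=\max_{\mathcal D\text{ incomplete}}\ \min_{\emptyset\ne B\notin\mathcal D}\ \Delta_{\mathcal D}(B). \tag{2}
$$

If the terms of $\mathcal D$ are known, about $m^{\Delta_{\mathcal D}(B)}$ assignments to $B$ remain plausible. Thus $\tau^*$ is the cost of the cheapest next step from the worst state of knowledge.

**Theorem 1.** Fix $U$, the exponents $b_v$ and the kernel.

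**(a)** If $\tau>\tau^*$, there is an algorithm using at most $m^\tau$ experiments, in at most $2^U$ batches, for which $\max f-f(X,Z)\to0$ in probability.

**(b)** If $0\le\tau<\tau^*$, there is $\varepsilon>0$ such that every algorithm using at most $m^\tau$ experiments has $f(X,Z)\le(1-\varepsilon)\max f$ whp.

Random search needs $m^{b([U])-o(1)}$ experiments to sample a point within a factor $1-o(1)$ of the optimum (Section 4.3). The best possible acceleration factor for this target is therefore $m^{b([U])-\tau^*+o(1)}$.

**Corollary 1.** Let $b_v=1$ and $\ell_v=\ell$ for all $v$. Put

$$
\Delta_k(j)=j-\frac{U}{e^\ell-1}\sum_{i=1}^{k-1}\binom ji\big(e^{\ell/U}-1\big)^i .
$$

Then $\tau^*=\max_{1\le k\le U}\min\{\Delta_k(k),\Delta_k(U)\}$. For fixed $\ell$ and $U\to\infty$,

$$
\tau^*\sim\Big(1-\frac{\ell}{e^\ell-1}\Big)\frac{\ln U}{\ln\ln U}.
$$

For four variables, and hence $m^4$ recipes, the formula gives the following exponents.

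| $\ell$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Budget exponent $\tau^*$ | 1 | 1.19 | 1.95 | 2.81 |
| Acceleration exponent $4-\tau^*$ | 3 | 2.81 | 2.05 | 1.19 |

### 2.3 The best value within a given budget

In this subsection and the next, every variable has $m$ levels.

A *list schedule* consists of an ordered partition of $[U]$ into blocks and a list exponent $\rho_v\in[0,1]$ for each variable. The *head* $\hat S$ of a term $S$ is its intersection with the last block that it meets. The term is a *screening term* if $|\hat S|=1$, and a *joint term* otherwise.

The blocks are processed in order, with the earlier variables held fixed. First, the levels of each variable $v$ in the current block are screened down to a list of about $m^{\rho_v}$. Then the joint terms are measured on these lists, and a good combination is fixed.

A pattern $a$ is *$\tau$-feasible* if some list schedule satisfies the following conditions.

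- **(F1)** Enough levels pass the screening: $\sum_{S:\,\hat S=\{v\}}a_S\le1-\rho_v$ for every $v$.
- **(F2)** The joint terms are affordable: $\rho(\hat S)\le\tau$ for every joint term with $a_S>0$.
- **(F3)** The lists contain a solution: $\sum_{S\text{ joint},\ \hat S\subseteq A}a_S\le\rho(A)$ for every subset $A$ of a block.

Define

$$
\mathsf L(\tau)=\max\{\mathsf V(a):\ a\text{ is }\tau\text{-feasible}\}. \tag{3}
$$

This is the maximum of a concave function over finitely many polytopes, none of which involves $m$.

**Theorem 2.** Fix $\tau\ge1$, $\varepsilon>0$ and $0<\ell_-\le\ell_+$. Suppose that all $\ell_v\in[\ell_-,\ell_+]$.

**(a)** For every $U$, some algorithm using at most $m^\tau$ experiments has $f(X,Z)\ge(1-\varepsilon)\mathsf L(\tau)\sqrt{2\ln m}$ whp.

**(b)** There is $U_0=U_0(\tau,\varepsilon,\ell_-,\ell_+)$ such that, for each fixed $U\ge U_0$, every algorithm using at most $m^\tau$ experiments has $f(X,Z)\le(1+\varepsilon)\mathsf L(\tau)\sqrt{2\ln m}$ whp.

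**(c)** The number of batches in (a) can be bounded independently of $U$ and $m$.

A budget with $0<\tau<1$ reduces to the case $\tau=1$. At most $m^\tau+1$ levels of a variable are then used, and the unused levels are exchangeable.

For rugged objectives, formula (3) becomes explicit.

**Corollary 2.** Let $\ell_v=\ell$ for all $v$, and let $\tau=c\ell$ with $c>0$ fixed. As $U\to\infty$ and then $\ell\to\infty$, the upper and lower limits of $\mathsf L(\tau)/\mathsf{OPT}$ both equal $\min\{1,\sqrt c\}$.

In this limit, reaching a fraction $\varphi\in(0,1)$ of the optimum takes $m^{(\varphi^2+o(1))\ell}$ experiments. By the Gaussian tail bound, random search needs at least $m^{\varphi^2U-o(1)}$.

### 2.4 The structure of adaptive search

Theorem 2(b) comes from a combinatorial statement. In the *probing model* for a pattern $a$, each entry $(S,y)$ is independently *good* with probability $m^{-a_S}$. A probe reveals whether one entry is good. A recipe $x$ is good if all its entries $(S,x_S)$ are good.

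**Theorem 3.** For all $p\in\mathbb N$, $\beta\ge1$, $\tau\ge1$ and $\varepsilon>0$, there are $K_0$, $U_0$ and $\kappa>0$ with the following property. Let $U_0\le U\le m^\kappa$. Let $a$ be a pattern with $a_S\le\beta U^{1-|S|}$ for all $S$, and $a_S=0$ for $|S|>p$.

Suppose that an adaptive algorithm using at most $m^{\tau+\kappa}$ probes outputs a good recipe with probability at least $m^{-\kappa U}$. Then there is a $\tau$-feasible pattern $a'\le a$, whose schedule has at most $K_0$ blocks, such that

$$
\sum_S(a_S-a'_S)\le\varepsilon U .
$$

As a check, give every pair the weight $a$ and every other term the weight zero. Conditions (F1)–(F3) for the last block then imply $a(U-1)\le1+\tau/2$. This agrees with the known clique threshold [10,13].

The proof extracts lists from the conditional law of the algorithm's own output. The difficulty is that these lists are chosen after seeing data, so the entries on them may be atypical. We therefore draw many copies of the output, enough that describing the lists costs almost nothing per copy. Copies are useful only while their entries are distinct, and that limit differs from term to term. We handle the terms one scale at a time and telescope the resulting entropy inequalities.

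Several ingredients come from earlier work. Conditioning on a few coordinates to weaken correlations is the pinning method [14,15]. Averaging over many copies to defeat a union bound is familiar from spin glasses [8,16]. Lemma 4 is an information bound on selection bias in the style of [17]. The proof of Theorem 1(b) combines extension counts [18] with a first-probe argument as in [9].

## 3 Discussion

For this prior, the saving over random search is a power of the number of levels. Its exponent is determined by the relevance weights and the level counts. The spectral mixture, the parameter $\lambda$, the continuous dimension and the noise level do not affect it.

When there are many variables, unrestricted adaptivity gives almost nothing beyond a list schedule with a bounded number of batches. Such a schedule restricts both the variables that may change and the levels that each may take. A Hamming trust region restricts only how many variables change, so the results suggest maintaining short lists of levels as well.

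The results have limits. They assume a correctly specified prior and unlimited computation. They are asymptotic in $m$, and convergence may be slow. Theorem 2(b) requires large $U$, so the exact trade-off for small $U$ and $\tau<\tau^*$ is left open. We also make no claim that expected improvement, as used in CatBOX, attains these limits.

## 4 Methods

### 4.1 Problem statement in terms of scores

Define the *score* of an entry by

$$
\alpha_e=\frac{\big(\sup_z g_e(z)\big)_+^2}{2\ln m},
$$

and write $\alpha(x)=(\alpha_{S,x_S})_S$. The increments of $g_e$ have variance $O(|z-z'|)$. Dudley's bound and the Borell–TIS inequality [19] therefore give, for fixed $a>0$ and any fixed $z_0$,

$$
\mathbb P(\alpha_e\ge a)=m^{-a+o(1)},\qquad \mathbb P\big(g_e(z_0)\ge\sqrt{2a\ln m}\big)=m^{-a+o(1)}. \tag{4}
$$

By (1),

$$
f(x,z)\le\sup g_\emptyset+\mathsf V(\alpha(x))\sqrt{2\ln m}. \tag{5}
$$

Every $a_S^*$ is positive, because the square root has infinite slope at zero and $\Pi$ contains a positive vector. The coordinate $a_{[U]}$ appears only in the constraint for $B=[U]$, so that constraint is tight:

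$$
\sum_Sa_S^*=b([U]). \tag{6}
$$

**Lemma 1.** Suppose that entries are independently good, with probabilities $m^{-a_S+o(1)}$ depending only on $S$. If $\sum_{S\subseteq B}a_S<b(B)$ for all nonempty $B$, then whp a good recipe exists. If $a\notin\Pi$, then whp none exists.

*Proof.* Let $N$ be the number of good recipes. Pairs of recipes that agree nowhere contribute at most $1$ to $\mathbb EN^2/(\mathbb EN)^2$. Pairs that agree exactly on $B\ne\emptyset$ contribute at most $m^{-b(B)+\sum_{S\subseteq B}a_S+o(1)}\to0$. Chebyshev's inequality gives the first claim. If the constraint for $B$ fails, the expected number of good assignments to $B$ tends to zero, which gives the second. ∎

**Lemma 2.** Whp, every vector $\alpha(x)$ is within $o(1)$ of $\Pi$, and $\max f=(\mathsf{OPT}+o(1))\sqrt{2\ln m}$. Moreover, for each $\zeta>0$ there is $\varepsilon>0$ such that whp, for all $(x,z)$,

$$
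f(x,z)\ge(1-\varepsilon)\max f\quad\Longrightarrow\quad\alpha_{S,x_S}\ge a_S^*-\zeta\ \text{ for all }S. \tag{7}
$$

*Proof.* Take a nonnegative vector at a given distance from $\Pi$. Cap its coordinates at $b([U])+1$ and round them down to a sufficiently fine grid. The result is one of finitely many patterns outside $\Pi$, and Lemma 1 with (4) excludes each of them. This proves the first claim, and (5) gives the upper bound on $\max f$.

For the lower bound, apply Lemma 1 at $z_0$ with the pattern $(1-\zeta)a^*$. Finally, (7) follows from (5), the compactness of $\Pi$ and the uniqueness of $a^*$. ∎

### 4.2 Continuous search space: reading one entry

Let $n=\lceil e^{\sqrt{\ln m}}\rceil$, and reserve levels $1,\dots,n$ of every variable as *reference levels*. Call an entry *ordinary* if it uses no reference level. Fix a grid of spacing $1/n$ in the continuous box, containing $z_0$.

**Lemma 3.** Each ordinary entry $g_e$, and also $g_\emptyset$, can be estimated from $m^{o(1)}$ nonadaptive experiments so that whp all the estimates have uniform error $o(1)$. The errors at grid points are jointly independent of all ordinary entries.

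*Proof.* Let $e=(S,y)$. For $R\subseteq S$, let $x^{R,l}$ agree with $y$ on $R$ and take level $l$ elsewhere. Writing $\tilde f$ for an experimental outcome, set

$$
\hat g_e(z)=\frac1{n\sigma_S}\sum_{l=1}^n\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,\tilde f(x^{R,l},z)
$$

at each grid point. For $g_\emptyset$, use the same formula with $S=\emptyset$ and $\sigma_\emptyset=1$.

The components of (1) whose index set does not contain $S$ cancel in the inner sum. Every remaining entry other than $e$ uses the reference level $l$. The error is therefore an average of $n$ independent centered Gaussian variables of bounded variance, involving only reference entries and noise.

There are $m^{O(1)}$ pairs of an entry and a grid point, so whp all errors are $O(\sqrt{\ln m/n})$. By Dudley's bound and Borell–TIS, the same bound holds for all oscillations over grid cells. ∎

We call this procedure *reading* the entry. Conversely, one experiment can be simulated from $g_\emptyset$ and fewer than $2^U$ of the functions $g_e$.

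### 4.3 Categorical search space: proof of Theorem 1

**Elimination.** Fix a small $\zeta>0$. Accept an ordinary entry of $S$ if it has been read and its estimated score is at least $a_S^*-2\zeta$. Start with $\mathcal D=\emptyset$, and repeat the following while $[U]\notin\mathcal D$.

1. Choose a nonempty $B\notin\mathcal D$ with $\Delta_{\mathcal D}(B)\le\tau^*$.
2. List the assignments to $B$ that avoid the reference levels and whose entries for all $S\in\mathcal D$, $S\subseteq B$, are accepted.
3. Read all entries of these assignments, and add all nonempty subsets of $B$ to $\mathcal D$.

Also read $g_\emptyset$. Output the maximizer of the estimated objective among the recipes whose entries are all accepted.

By symmetry, an optimal recipe avoids the reference levels whp. By (7), Lemma 3 and induction over the rounds, all its entries are read and accepted. The output therefore has regret $o(1)$.

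Whp every accepted entry of $S$ has true score at least $a_S^*-3\zeta$. By (4) and Markov's inequality, each round then lists at most $m^{\tau^*+3\cdot2^U\zeta+o(1)}$ assignments. There are fewer than $2^U$ rounds. Taking $\zeta$ small proves (a).

**Converse.** Let $\mathcal D$ attain the maximum in (2), and let $\mathcal D^c$ be the family of all other terms. Fix a small $\zeta>0$, and call an entry of $S$ good if its score is at least $a_S^*-\zeta$. For large $m$, this has probability at most $m^{-a^*_S+2\zeta}$. By (7), it suffices to show that whp the output recipe is not good.

Reveal $g_\emptyset$ and all entries of $\mathcal D$ for free. Let a probe of any other entry reveal the whole function $g_e$. The algorithm can be simulated with $T\le2^U(m^\tau+1)$ probes, including probes of all entries of its output.

For an entry $e=(S,y)$ with $S\notin\mathcal D$, let $N_e$ count the recipes that extend $y$ and whose $\mathcal D$-entries are all good. To bound $\mathbb EN_e^q$, choose $q$ extensions in turn. Let $B\supseteq S$ consist of $S$ and the variables at which the next extension repeats a level of an earlier one. Given $B$, there are at most $q^Um^{b([U]\setminus B)}$ choices, and all entries of terms not contained in $B$ are new.

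Since $B\supseteq S$, we have $B\notin\mathcal D$. Hence, by (6),

$$
b([U]\setminus B)-\sum_{S'\in\mathcal D,\ S'\not\subseteq B}a^*_{S'}
=a^*(\mathcal D^c)-\Delta_{\mathcal D}(B)\le a^*(\mathcal D^c)-\tau^*.
$$

It follows that

$$
\mathbb EN_e^q\le\Big((2q)^U\,m^{a^*(\mathcal D^c)-\tau^*+2^{U+1}\zeta}\Big)^q .
$$

Take $q$ to be a large constant. Markov's inequality and a union bound show that whp every such $e$ has $N_e\le m^{a^*(\mathcal D^c)-\tau^*+2^{U+2}\zeta}$. Condition on $\mathcal D$-entries for which this holds.

Charge each recipe to the first probe of one of its $\mathcal D^c$-entries. The output is charged to some probe, because $[U]\in\mathcal D^c$. At most $N_e$ recipes with good $\mathcal D$-entries are charged to a probe of $e$. Just before that probe, all their $\mathcal D^c$-entries are unseen. Each of them is therefore good with conditional probability at most $m^{-a^*(\mathcal D^c)+2^{U+1}\zeta}$.

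The output is thus good with probability at most $Tm^{-\tau^*+2^{U+3}\zeta}+o(1)$, which tends to zero for small $\zeta$. This proves (b). ∎

By (6), a uniformly random recipe is good with probability at most $m^{-b([U])+2^{U+1}\zeta}$. This gives the claim about random search in Section 2.2.

### 4.4 Adaptive search: proof of Theorem 3

In this subsection, logarithms and entropies are to base $m$, and all terms have at most $p$ elements. Choose constants

$$
1\gg\eta_1\gg\eta_2\gg\eta_3\gg\eta_4\gg\kappa\gg1/U_0,
$$

each sufficiently small in terms of $p,\beta,\tau,\varepsilon$ and its predecessors. Then $m\ge U\ge U_0$, there are at most $U^p\le m^{p\kappa}$ terms, and their total weight is at most $2\beta U$. An entry has the weight of its term.

Fix the algorithm's random seed so that its success probability remains at least $m^{-\kappa U}$. We may assume that it never repeats a probe, that it finishes by probing all unseen entries of its output $X$, and that it then idles until time $T=\lfloor m^{\tau+\eta_3}\rfloor$.

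Let $\mathcal F_t$ be the transcript up to time $t$, and let $\theta_S$ be the time at which $(S,X_S)$ is probed. An *event* is a set $\Omega$ of complete transcripts with positive probability. Its *cost* is $\gamma(\Omega)=-\log\mathbb P(\Omega)$.

**Lemma 4.** Let $\mathbb Q=\mathbb P(\cdot\mid\Omega)$ and $0\le t\le t'\le T$. Let $Y$ be a finite-valued random variable defined jointly with the transcript under $\mathbb Q$, and let $E(Y)$ be a set of entries determined by $Y$. Suppose that, almost surely, all entries of $E(Y)$ probed during $(t,t']$ are good. Then, under $\mathbb Q$, their expected total weight is at most

$$
I(Y;\mathcal F_T\mid\mathcal F_t)+\gamma(\Omega).
$$

*Proof.* For fixed $y$, let $R_y$ be the product of $m^{a_S}\mathbf 1\{e\text{ is good}\}$ over the entries $e\in E(y)$ probed during $(t,t']$, where $S$ is the term of $e$. Each factor has conditional mean one when it is revealed, so $\mathbb E_{\mathbb P}[R_y\mid\mathcal F_t]=1$.

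Put $\bar R=\sum_y\mathbb Q(y\mid\mathcal F_t)R_y$, choosing the conditional law arbitrarily on $\mathbb Q$-null histories. Then $\mathbb E_{\mathbb P}\bar R=1$, and

$$
\mathbb E_{\mathbb Q}\left[R_Y\frac{\mathbb Q(Y\mid\mathcal F_t)}{\mathbb Q(Y\mid\mathcal F_T)}\right]\le\mathbb E_{\mathbb Q}\bar R\le m^{\gamma(\Omega)}.
$$

Take logarithms and apply Jensen's inequality. ∎

#### 4.4.1 Checkpoints

Let $K=\lceil2\beta/\eta_1\rceil$, $t_0=0$ and $t_K=T$. For $0<j<K$, let $t_j$ be the first time at which the probed entries of $X$ have total weight at least $j\eta_1U$, or $T$ if there is no such time. A single entry has weight at most $\beta$, so

$$
\sum_{S:\ t_{j-1}<\theta_S\le t_j}a_S\le2\eta_1U\qquad(1\le j\le K). \tag{8}
$$

Restrict the success event to the most likely value of $(t_j)$. This gives an event $\Omega_0$ of cost at most $\kappa U+K\log T\le2\kappa U$. From now on, the $t_j$ are deterministic.

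#### 4.4.2 Extremal lists

A *list system* consists of an event $\Omega\subseteq\Omega_0$ and sets of levels $\Lambda_v^j$, for $v\in[U]$ and $0\le j\le K$. Each $\Lambda_v^j$ is a function of $\mathcal F_{t_j}$ and contains $X_v$ on $\Omega$. Put $r_v^j=\max_\Omega\log|\Lambda_v^j|\in[0,1]$.

There are finitely many list systems. Choose one that minimizes

$$
\gamma(\Omega)+\frac{\kappa}{K+1}\sum_{j,v}r_v^j. \tag{9}
$$

Comparison with $\Omega_0$ and full lists gives $\gamma:=\gamma(\Omega)\le3\kappa U$. An earlier list can be reused, so $r_v^j$ is nonincreasing in $j$. Also $r_v^K=0$, because $\mathcal F_T$ determines $X$. All probabilities and entropies below refer to $\mathbb Q=\mathbb P(\cdot\mid\Omega)$.

We claim that, for every $j$ and every set $R$ of fewer than $p$ variables,

$$
\sum_v\big[r_v^j-H(X_v\mid\mathcal F_{t_j},X_R)\big]\le2\eta_4U. \tag{10}
$$

Each summand is nonnegative, since $X_v\in\Lambda_v^j$.

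To prove (10), round $-\log\mathbb Q(X_v\mid\mathcal F_{t_j},X_R)$ up to a multiple of $\eta_4$, cap it at $1$, and call the result $r'_v$. Then $\mathbb Er'_v\le H(X_v\mid\mathcal F_{t_j},X_R)+\eta_4$. Let $\Xi=(X_R,(r'_v)_v)$.

Each value $\xi=(x_R,r')$ gives another list system, on the event $\Omega\cap\{\Xi=\xi\}$. In that system, replace $\Lambda_v^j$ by

$$
\{y:\ \mathbb Q(X_v=y\mid\mathcal F_{t_j},X_R=x_R)\ge m^{-r'_v}\},
$$

or by all levels if $r_v'=1$. This list has at most $m^{r'_v}$ elements, and the cost of the event increases by $-\log\mathbb Q(\Xi=\xi)$. Apply the minimality of (9) and average over $\xi$:

$$
\frac{\kappa}{K+1}\sum_v\big(r_v^j-\mathbb Er'_v\big)\le H(\Xi)\le p+U\log(2+1/\eta_4).
$$

For large $U_0$, the right side is at most $\kappa\eta_4U/(K+1)$. This proves (10).

Define

$$
d_S^j=r^j(S)-H(X_S\mid\mathcal F_{t_j})\ge0,\qquad \phi_S^j=\frac{d_S^j+\log2}{\eta_3}.
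$$

The chain rule writes $d_S^j$ as a sum of $|S|$ summands of the type in (10). Summing first over the variable in each position gives $\sum_{|S|=k}d_S^j\le2k\eta_4U^k$. Since $a_S\le\beta U^{1-|S|}$,

$$
\sum_Sa_S\phi_S^j\le\frac{2\beta p^2\eta_4+2\beta\log2}{\eta_3}\,U\le\eta_3U. \tag{11}
$$

The number $\phi_S^j$ bounds the chance of guessing $X_S$. Let $W$ be a function of $\mathcal F_{t_j}$ that determines $\Lambda_v^j$ for all $v\in S$. Let $G$ be a random set of at most $m^{r^j(S)-\eta_3}$ assignments to $S$, conditionally independent of $X_S$ given $W$. Fano's argument gives

$$
r^j(S)-d_S^j\le H(X_S\mid W,G)\le\log2+r^j(S)-\eta_3\,\mathbb Q(X_S\in G),
$$

and therefore

$$
\mathbb Q(X_S\in G)\le\phi_S^j. \tag{12}
$$

#### 4.4.3 The inequality across scales

For $\mu\in[\eta_2,2\eta_2]$, set $\mu_i=\mu+i\eta_2$ for $i\ge0$. Call $S$ *borderline* if $r^j(S)\in(\mu_i,\mu_i+3\eta_3]$ for some $i$ and $j$. If $\mu$ is uniform, a given term is borderline with probability at most $3(K+1)\eta_3/\eta_2$. We can therefore fix $\mu$ so that the borderline terms have total weight at most $\eta_2U$.

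Let $C_j=\{v:r_v^j\le\mu\}$ be the set of variables *settled* at checkpoint $j$. Then $C_0\subseteq\dots\subseteq C_K=[U]$.

**Lemma 5.** Let $A_1,A_2$ be disjoint subsets of $[U]\setminus C_j$. Let $\mathcal T$ consist of the terms $S\subseteq C_j\cup A_1\cup A_2$ for which $S\setminus C_j$ either has at least two elements or is a single element of $A_2$. Then

$$
a(\mathcal T)\le r^j(A_1)+|A_2|+4\eta_2U .
$$

*Proof.* Omit the superscript $j$. Put $V=C_j\cup A_1\cup A_2$ and $\pi_S=\mathbb Q(\theta_S\le t_j)$.

Let $W_i$ record the following data:

- the lists $\Lambda_v$ with $r_v\le\mu_i$;
- for each term with $r(S)\le\mu_i$ and each $y\in\prod_{v\in S}\Lambda_v$, the status of $(S,y)$ at time $t_j$: unseen, good or bad.

Then $W_i$ is a function of $W_{i+1}$, which is a function of $\mathcal F_{t_j}$. Counting the possible values gives $H(W_i)\le2U^pm^{\mu_i}$. Define

$$
V_i=C_j\cup A_2\cup\{v\in A_1:r_v\le\mu_i\},\qquad \Phi_i=H(X_{V_i}\mid W_i),
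$$

$$
\mathcal T_i=\{S\in\mathcal T:\ \mu_i+3\eta_3<r(S)\le\mu_{i+1}\}.
$$

Every term of $\mathcal T$ has $\mu<r(S)\le p$. Each one that is not borderline thus belongs to some $\mathcal T_i$ with $i<i_*:=\lceil p/\eta_2\rceil$.

Every $S\in\mathcal T_i$ is contained in $V_i$. Indeed, if $v\in S\cap A_1$, then $S$ contains another unsettled variable, so $r_v<\mu_{i+1}-\mu\le\mu_i$.

Fix $i$ and put $N=\lceil m^{\mu_i+\eta_3}\rceil$. Given the transcript, draw $Y=(X^1,\dots,X^N)$ independently from the conditional law of $X_{V_i}$ given $W_{i+1}$. Each pair $(X^l,W_{i+1})$ has the law of $(X_{V_i},W_{i+1})$.

For $S\in\mathcal T_i$, the status of $(S,X^l_S)$ at time $t_j$ is a function of this pair. Consequently, that entry has been probed by time $t_j$ with probability $\pi_S$, and in that case it is good.

We have $N\le m^{r(S)-\eta_3}$. By (12), the probability that $X_S^l$ coincides with an earlier $X_S^{l'}$ is at most $\phi_S$. Let

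$$
E(Y)=\{(S,X^l_S):\ S\in\mathcal T_i,\ l\le N\}.
$$

The entries of $E(Y)$ probed by time $t_j$ therefore have expected total weight at least $N\sum_{S\in\mathcal T_i}a_S(\pi_S-\phi_S)$.

On the other hand,

$$
\begin{aligned}
I(Y;\mathcal F_T)&\le H(W_i)+H(Y\mid W_i)-H(Y\mid\mathcal F_T)\\
&\le H(W_i)+N\Phi_i-N\,H(X_{V_i}\mid W_{i+1}).
\end{aligned}
$$

Our choice of constants gives $H(W_i)+\gamma\le N$. Also, $W_{i+1}$ contains the lists of the variables in $V_{i+1}\setminus V_i$, so

$$
\Phi_{i+1}\le H(X_{V_i}\mid W_{i+1})+r(V_{i+1}\setminus V_i).
$$

Apply Lemma 4 on $(0,t_j]$ and divide by $N$:

$$
\sum_{S\in\mathcal T_i}a_S(\pi_S-\phi_S)\le\Phi_i-\Phi_{i+1}+r(V_{i+1}\setminus V_i)+1. \tag{13}
$$

Now $V_0=C_j\cup A_2$, so $\Phi_0\le\mu U+|A_2|$. Also $V_{i_*}=V$, so $\Phi_{i_*}\ge H(X_V\mid\mathcal F_{t_j})$. Sum (13) over $i<i_*$, use (11), and add the borderline terms:

$$
\sum_{S\in\mathcal T}a_S\pi_S\le r(A_1)+|A_2|-H(X_V\mid\mathcal F_{t_j})+(\mu+\eta_2+\eta_3)U+i_* .
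$$

Finally, Lemma 4 on $(t_j,T]$ with $Y=X_V$ gives

$$
\sum_{S\in\mathcal T}a_S(1-\pi_S)\le H(X_V\mid\mathcal F_{t_j})+\gamma .
$$

Add the last two inequalities, and use $\mu\le2\eta_2$ and $\eta_3U+i_*+\gamma\le\eta_2U$. ∎

#### 4.4.4 Construction of the schedule

Take the blocks $B_0=C_0$ and $B_j=C_j\setminus C_{j-1}$ for $1\le j\le K$, omitting any that are empty. Thus $K_0=K+1$. Lemma 4 on $(t_j,T]$ with $Y=X_{C_j}$ gives

$$
\sum_{S\subseteq C_j}a_S\,\mathbb Q(\theta_S>t_j)\le\mu U+\gamma\le3\eta_2U. \tag{14}
$$

In particular, the terms inside $B_0$ have total weight at most $3\eta_2U$. Set their weights to zero, and put $\rho_v=0$ on $B_0$.

*Conditions (F1) and (F3).* Fix $j\ge1$. For $v\in B_j$, let $s_v$ be the total weight of the terms with head $\{v\}$. For $A\subseteq B_j$, let $J(A)$ be the total weight of the joint terms with head in $A$. Lemma 5 at checkpoint $j-1$ says that, for disjoint $A_1,A_2\subseteq B_j$,

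$$
J(A_1\cup A_2)\le r^{j-1}(A_1)+\sum_{v\in A_2}(1-s_v)+4\eta_2U. \tag{15}
$$

Put $\rho_v=\min\{r_v^{j-1},(1-s_v)_+\}$.

Taking $A_1=\emptyset$ and $A_2=\{v\in B_j:s_v>1\}$ in (15) gives $\sum_{v\in B_j}(s_v-1)_+\le4\eta_2U$. Removing this much screening weight secures (F1).

For $A\subseteq B_j$, take $A_2=\{v\in A:1-s_v<r_v^{j-1}\}$ and $A_1=A\setminus A_2$. This gives $J(A)\le\rho(A)+4\eta_2U$. Form a network with three kinds of arcs:

- from the source to each joint term $S$ of the block, with capacity $a_S$;
- from each such $S$ to the variables of $\hat S$, with infinite capacity;
- from each $v\in B_j$ to the sink, with capacity $\rho_v$.

Its minimum cut is

$$
\min_{A\subseteq B_j}\big[\rho(A)+J(B_j)-J(A)\big]\ge J(B_j)-4\eta_2U .
$$

Replace each joint weight by the flow through that term in a maximum flow. This secures (F3) and removes at most $4\eta_2U$.

*Condition (F2).* Call a joint term with head in $B_j$ *oversized* if $r^{j-1}(S)>\tau+2\eta_3$. We bound the original weight of these terms by splitting according to $\theta_S$.

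- **Probed by time $t_{j-1}$.** The entries of $S$ probed by then form a set of size at most $T\le m^{r^{j-1}(S)-\eta_3}$, determined by $\mathcal F_{t_{j-1}}$. By (12) and (11), the expected weight in this case is at most $\eta_3U$.
- **Probed after time $t_j$.** By (14), the expected weight is at most $3\eta_2U$.
- **Probed during $(t_{j-1},t_j]$.** By (8), the weight is at most $2\eta_1U$. It is also at most
$$
J(B_j)\le\binom{|B_j|}2\sum_{k\ge2}\frac{U^{k-2}}{(k-2)!}\,\beta U^{1-k}\le\frac{2\beta|B_j|^2}{U}.
$$
It is therefore at most the geometric mean of these bounds, which is $2\sqrt{\beta\eta_1}\,|B_j|$.

Over all blocks, the oversized terms have weight at most $(4K\eta_2+2\sqrt{\beta\eta_1})U$. Set their weights to zero. Then multiply all joint weights and all $\rho_v$ by $1-2\eta_3$. This preserves (F1) and (F3). It also gives (F2), because $(1-2\eta_3)(\tau+2\eta_3)\le\tau$.

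The total weight removed is at most

$$
\big(3\eta_2+12K\eta_2+2\sqrt{\beta\eta_1}+4\beta\eta_3\big)U\le\varepsilon U .
$$

This proves Theorem 3. ∎

### 4.5 Proof of Theorem 2

**Part (a).** Let $a$ be $\tau$-feasible, and fix a small $\zeta>0$. Use $\lfloor m^{1-\zeta}\rfloor$ non-reference levels of each variable. Read only terms with $a_S>0$, and only at $z_0$. Call an entry good if

$$
g_e(z_0)\ge\sqrt{2(1-2\zeta)a_S\ln m},
$$

and accept it if its reading is at least this threshold minus $1$. By Lemma 3, whp every good entry that is read is accepted, and every accepted entry is at least its threshold minus $2$.

Process the blocks in order. For each variable $v$ of the current block, read its screening terms at all the levels in use, with the earlier variables fixed. These entries are independent of the earlier choices. By (4) and (F1), the number of levels at which they are all good is binomial with mean at least $m^{\zeta+(1-2\zeta)\rho_v-o(1)}$. Whp we can therefore keep a list of

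$$
\big\lfloor m^{(1-2\zeta)\rho_v+\zeta/(2U)}\big\rfloor
$$

levels whose screening entries are all accepted.

Next read the joint terms of the block on the products of these lists. By Lemma 3, these entries are independent of the lists and of the earlier choices. Merge the terms with a common head, and apply Lemma 1 using (F3). Whp some assignment from the lists has all its joint entries good. Fix any assignment whose joint entries are all accepted.

By (F2) and $\tau\ge1$, each term needs at most $m^{\tau-\zeta}$ readings. The number of experiments is thus at most $m^\tau$ for large $m$, in two batches per block. The entries of terms with $a_S=0$ are independent of the output, so they contribute $O(1)$ in probability. Hence whp

$$
f(X,z_0)\ge\big(\sqrt{1-2\zeta}\,\mathsf V(a)-o(1)\big)\sqrt{2\ln m},
$$

which proves (a).

**Parts (b) and (c).** Let $\mathsf L_{K}(\tau)$ be the maximum in (3) over schedules with at most $K$ blocks. We show that for every $\delta>0$ there are $K_0$ and $U_0$ such that, for $U\ge U_0$, every algorithm with budget $m^\tau$ satisfies

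$$
f(X,Z)\le\big(\mathsf L_{K_0}(\tau)+4\delta\sqrt U\big)\sqrt{2\ln m}\quad\text{whp}. \tag{16}
$$

The pattern with weight one on each singleton is feasible with one block, so $\mathsf L(\tau)\ge\sqrt{\ell_-U}$. Thus (16) implies (b). Together with (a), it also gives $\mathsf L(\tau)\le\mathsf L_{K_0}(\tau)+4\delta\sqrt U$. This implies (c), since for $U<U_0$ every schedule has fewer than $U_0$ blocks.

Put $c_0=\max\{1,2\ell_+\}$. For $U\ge\ell_+$, we have $\sigma_S^2\le(c_0/U)^{|S|}$ and $\sum_S\sigma_S^2\le e^{c_0}$. Choose $p$, and then $\beta$, so that

$$
\sum_{k>p}\frac{c_0^k}{k!}+\frac{2c_0^p}{\beta}\le\frac{\delta^2}2. \tag{17}
$$

Take $K_0$, $U_0\ge\ell_+$ and $\kappa$ from Theorem 3 with error parameter $\delta^2e^{-c_0}$.

Suppose that (16) fails for a fixed $U\ge U_0$. Use (5) and Lemma 2, round the scores of $X$ down to a fine grid of spacing $\zeta$, and lower each positive coordinate by one more step. There are finitely many outcomes. Along a subsequence of $m$, we thus obtain a fixed pattern $a$ with

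$$
\sum_Sa_S\le2U,\qquad \mathsf V(a)\ge\mathsf L_{K_0}(\tau)+3\delta\sqrt U .
$$

Moreover, with probability bounded away from zero, $\alpha_{S,X_S}\ge a_S+\zeta$ for every $S$ with $a_S>0$.

Set $a_S$ to zero whenever $|S|>p$ or $a_S>\beta U^{1-|S|}$. A term of size at most $p$ that is removed in this way has $\sigma_S^2\le c_0^pa_S/(\beta U)$. By (17), the removed terms have total variance at most $\delta^2/2$. By Cauchy–Schwarz, $\mathsf V(a)$ decreases by at most $\delta\sqrt U$.

For each remaining term and large $m$, the event $\{\alpha_e\ge a_S+\zeta\}$ has probability less than $m^{-a_S}$. Enlarge it, by independent randomization, to an event of probability exactly $m^{-a_S}$, and call $e$ good on that event. A probing algorithm can now simulate the experiments by sampling each required $g_e$ conditionally on the answer to its probe. It uses at most $2^Um^\tau\le m^{\tau+\kappa}$ probes, and it finds a good recipe with probability bounded away from zero.

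Theorem 3 gives a $\tau$-feasible $a'\le a$ with at most $K_0$ blocks and

$$
\mathsf V(a)-\mathsf V(a')\le\sum_S\sigma_S\sqrt{a_S-a'_S}\le\delta\sqrt U .
$$

Then $\mathsf V(a')\ge\mathsf L_{K_0}(\tau)+\delta\sqrt U$, a contradiction. ∎

### 4.6 Equal relevance weights: proofs of the corollaries

Let $\sigma^2=\sum_S\sigma_S^2=e^\ell-1$. By convexity,

$$
\sum_{S\subseteq B}\sigma_S^2=e^{\ell|B|/U}-1\le\frac{|B|}U\,\sigma^2. \tag{18}
$$

The pattern $(U\sigma_S^2/\sigma^2)_S$ therefore lies in $\Pi$. By Cauchy–Schwarz it equals $a^*$, and $\mathsf{OPT}=\sigma\sqrt U$.

**Proof of Corollary 1.** If $\mathcal D$ consists of all terms of size less than $k$, then $\Delta_{\mathcal D}(B)=\Delta_k(|B|)$. This is concave in $|B|$, so its minimum over $k\le|B|\le U$ is attained at an endpoint. Hence $\tau^*$ is at least the stated maximum.

Conversely, let $\mathcal D$ be incomplete, let $B$ be a smallest term outside it, and put $k=|B|$. Then $\mathcal D$ contains all terms of size less than $k$. So $\Delta_{\mathcal D}(B)\le\Delta_k(k)$ and $\Delta_{\mathcal D}([U])\le\Delta_k(U)$, which proves the formula.

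For the asymptotics, note that $\Delta_k(U)=\sum_{|S|\ge k}a_S^*$ decreases in $k$, and that $\Delta_k(k)\le k$. If $k\to\infty$ with $k\le\ln U$, then

$$
\Delta_k(k)=k\Big(1-\frac\ell{e^\ell-1}+o(1)\Big),\qquad \Delta_k(U)=Ue^{-(1+o(1))k\ln k}.
$$

At $k\sim(1\pm\delta)\ln U/\ln\ln U$, the second expression is $U^{\mp\delta+o(1)}$. The claim follows by letting $\delta\to0$. ∎

**Proof of Corollary 2.** Let $\nu(S)=\sigma_S^2/\sigma^2$. This is the law of a random set that contains each variable independently with probability $1-e^{-\ell/U}$, conditioned to be nonempty. Below, $o(1)$ refers to the stated iterated limit, and $\delta>0$ is small and fixed.

For the lower bound, use one block with all list exponents equal to $\rho=(1-\delta)\min\{1,c\}$. Put $a_S=\rho U\nu(S)$ for $2\le|S|\le\tau/\rho$, and $a_S=0$ otherwise. This pattern is feasible by (18). Its support has $\nu$-measure $1-o(1)$, so $\mathsf V(a)/\mathsf{OPT}=\sqrt\rho-o(1)$.

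For the upper bound, take any feasible pattern. By Cauchy–Schwarz, a family $\mathcal T$ contributes at most $\sqrt{\nu(\mathcal T)\,a(\mathcal T)/U}$ to $\mathsf V(a)/\mathsf{OPT}$. By (F1) and (F3), the terms with heads in a given block have total weight at most the size of that block. In particular, the ratio is at most $1$.

Let $B$ be the last block that, together with all later blocks, contains at least $\delta U$ variables.

- Terms with heads before $B$ have $\nu$-measure $o(1)$.
- Terms with heads after $B$ contribute at most $\sqrt\delta$. So do the terms with heads in $B$ if $|B|\le\delta U$.
- If $|B|>\delta U$, the screening terms of $B$ have $\nu$-measure $o(1)$.
- The joint terms of $B$ have weight at most $\rho(B)$. If $\rho(B)\le(c+\delta)U$, they contribute at most $\sqrt{c+\delta}$. Otherwise $\rho(S\cap B)$ has mean at least $(c+\delta-o(1))\ell$ and variance $O(\ell)$ under $\nu$. The terms allowed by (F2) then have $\nu$-measure $o(1)$.

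Hence $\mathsf L(\tau)/\mathsf{OPT}\le\sqrt{c+\delta}+2\sqrt\delta+o(1)$. Let $\delta\to0$. ∎
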